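# The Price of Consensus in Ranking Forests: Tight ROC Bounds for the Kendall and Spearman Medians

Claude

*Autonomous unpublished manuscript*

**Abstract**—A ranking forest merges its trees by taking a median for one of three distances: Kendall's τ, Spearman's ρ or Spearman's footrule. Suppose that the ROC curves of the trees are, on average, within ε of the optimal curve in sup-norm. We determine how inaccurate an exact median can be, when it is taken over all rankings of the cells cut out by the trees and cells are weighted by their probability. Whenever the posterior probability has a density bounded above and below on a compact subinterval of (0,1), and zero outside it, the worst error over all ensembles is of order ε for Kendall's τ, ε log(1/ε) for Spearman's ρ, and ε^{2/3} for the footrule. The last two lower bounds come from explicit forests, of growing size, in which every median is bad. The Kendall upper bound holds with an absolute constant as soon as the posterior probability is almost surely below one.

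**Index Terms**—Bipartite ranking, ROC curve, sup-norm, ranking trees, median procedure, Kemeny rule, Borda rule, Spearman footrule, lower bounds.

## 1 INTRODUCTION

The RANKING FOREST method [1], [2] grows many ranking trees, intersects their partitions, and returns a median of the rankings that the trees induce on the resulting cells. Its base learner TREERANK has guarantees for the whole ROC curve, in sup-norm [3]. Such guarantees protect a user who chooses the operating point afterwards, and the same criterion is used in recent work on active ranking [4]. The theory of the aggregation step, however, concerns only the area under the curve (AUC).

Theorem 4.1 of [1] shows that Kendall medians preserve AUC consistency under a noise condition of exponent $a<1$. Its proof turns an error $\varepsilon$ for the trees into an error $O(\varepsilon^{a/(1+a)})$ for the median. Since it rests on the triangle inequality, it applies equally to any distance equivalent to Kendall's. We ask how far this result can be improved, and whether the distance matters.

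For the regular distributions of Definition 2.1, and exact medians over all rankings of the cells, we settle the question up to constants. If the trees have average sup-norm error at most $\varepsilon$, the worst sup-norm error of the median has the following order.

| Distance | Worst error |
|---|---|
| Kendall τ | $\varepsilon$ |
| Spearman ρ | $\varepsilon\log(1/\varepsilon)$ |
| Spearman footrule | $\varepsilon^{2/3}$ |

The first and third distances are within a factor two of each other [7], [8], yet their medians have different exponents. The footrule loses even in AUC.

The closest earlier results are reductions from ranking to classification. Balcan et al. [5] prove that ordering items by their number of pairwise wins at most doubles the AUC regret, and Ailon and Mohri [6] remove the factor two by randomization. An AUC bound does not give the same rate in sup-norm: for a regular distribution, reversing a stretch of mass $w$ in the optimal order costs about $w^3$ in AUC and $w^2$ in sup-norm. Another line of work shows that footrule and Borda aggregation approximate the Kendall objective within constant factors [9], [10]. This measures agreement with the inputs, whereas we measure accuracy. Consistency of Kendall aggregation has also been studied in label ranking [12]. We know of no earlier tight sup-norm ROC bound for any of the three medians.

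Some of our tools are familiar. Rearranging an optimal order along a bipartition, and relocating a single item, are standard in the study of feedback arc sets and Kemeny rankings; see [5], [9], [11]. The links between ρ and mean ranks, and between the footrule and median ranks, are classical [9], [10].

Section 2 fixes the notation. Section 3 builds the two extremal forests, and Section 4 states the matching upper bounds. Section 5 discusses their scope. Proofs are gathered in the Appendix.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Bipartite Ranking

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=1\mid X=x\}$, $\xi=1-\eta$, and $p=\mathbb P\{Y=1\}>0$. **We assume throughout that $\eta(X)<1$ almost surely.** Integrals over $\mathcal X$ are with respect to $\mu$ unless another measure is shown.

A *test* $\phi:\mathcal X\to[0,1]$ has false positive rate $\int\phi\xi/(1-p)$ and true positive rate $\int\phi\eta/p$. The largest true positive rate at false positive rate $\alpha$ is $\mathrm{ROC}^*(\alpha)$.

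**Definition 2.1** (REGULAR DISTRIBUTIONS) *The distribution is regular if $\eta(X)$ has a density that is bounded above and away from zero on a compact subinterval of $(0,1)$, and vanishes elsewhere.*

Regular distributions satisfy the distributional hypotheses of [1, Theorem 4.1] for every $a\in(0,1)$. For such a distribution, the *true position* $u(x)=\mu\{\xi\le\xi(x)\}$ is uniform on $[0,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the distribution.

### 2.2 Rankings and Medians

Let $\mathcal P$ be a finite partition of $\mathcal X$ into *cells* of positive mass. A *ranking* is a total preorder on $\mathcal P$, and its classes of tied cells are its *buckets*.

Lay the buckets along $[0,1]$ from best to worst, each on an interval whose length is its mass. The endpoints of these intervals are the *cuts*. We identify the ranking with the function $r$ that sends $x$ to the midpoint of its bucket's interval. Small values are thus good, and $\int r=1/2$. A *top set* is a set $\{r<t\}$ with $t$ a cut.

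Let $\phi_t(x)$ be the fraction of the interval of $x$'s bucket that lies in $[0,t]$. Then $\int\phi_t=t$, and $\phi_t$ is affine in $t$ between cuts. These tests trace the ROC curve of $r$, with the usual linear interpolation. The error of $r$ is
$$\Delta(r)=\sup_\alpha\{\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(r,\alpha)\}.$$

Put $v_r(x,y)=\mathbb I\{r(y)<r(x)\}+\frac12\mathbb I\{r(y)=r(x)\}$. The $\mu$-weighted forms of the Kendall, footrule and ρ distances of [1] are
$$d_\tau(r,r')=\iint|v_r-v_{r'}|,\qquad d_1(r,r')=\int|r-r'|,\qquad d_2(r,r')=\int(r-r')^2 .$$

A *forest* is a list $R_1,\dots,R_B$ of rankings of $\mathcal P$, called *trees*. We write $R$ for a uniformly chosen tree, $\mathbb E$ for the corresponding average, and $\bar\Delta=\mathbb E\Delta(R)$. As in the aggregation step of [1], a *$d$-median* minimizes $\mathbb E\,d(r,R)$ over all rankings of $\mathcal P$, ties allowed.

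**Definition 2.2** (WORST-CASE ERROR) *For a fixed distribution, $\Omega_d(\varepsilon)$ is the supremum of $\Delta(r)$ over all partitions, all forests with $\bar\Delta\le\varepsilon$, and all their $d$-medians $r$.*

## 3 TWO EXTREMAL FORESTS

Fix any regular distribution. Both constructions use the $N$ cells $\{(i-1)/N\le u<i/N\}$, and their trees have no ties between cells. If $X$ is real and $\eta$ is monotone, these cells are intervals.

### 3.1 A Forest for the Footrule

Let $B\ge3$ and $N=B^3+B$. Call the best $B$ cells *probes* and number them $a=1,\dots,B$. Label the other cells, from best to worst, by the triples $(i,a,j)\in\{1,\dots,B\}^3$ in lexicographic order.

Let $\sigma$ list the triples in order and then the probes. It puts the best cells in the last slots. Tree $R_j$ is obtained from $\sigma$ by performing the following cycle for every $a\notin\{j,j+1\}$ (mod $B$):

- probe $a$ takes the slot of $(1,a,j)$;
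- for $i<B$, cell $(i,a,j)$ takes the slot of $(i+1,a,j)$;
- cell $(B,a,j)$ takes the slot of probe $a$.

Each tree brings all but two probes near the top. Different trees make room for them by moving different cells.

**Proposition 3.1** (POLYNOMIAL LOSS) *Every tree has $\Delta(R_j)\lesssim B^{-3}$. The unique $d_1$-median is $\sigma$, and*
$$\Delta(\sigma)\ge\mathrm{AUC}^*-\mathrm{AUC}(\sigma)\gtrsim B^{-2}.$$

### 3.2 A Forest for Spearman's ρ

Let $B\ge6$, $N=B8^B$, $h=4^{-B}$, and $\ell_k=2^kh$ for $1\le k\le B$. Define the disjoint sets
$$E_k=\{\tfrac12-2\ell_k\le u<\tfrac12-2\ell_k+h^2/\ell_k\}.$$
Split $E_k$ into $B$ unions of cells $E_{k,1},\dots,E_{k,B}$ of equal mass. Let $\bar u$ be the average of $u$ on each cell. Tree $R_j$ sorts the cells by increasing value of
$$z_j=\bar u+\sum_k4B\ell_k\,\mathbb I_{E_{k,j}},$$
breaking ties arbitrarily.

A tree spreads its errors over many thresholds. Averaging concentrates the errors from all $B$ scales near the single threshold $1/2$.

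**Proposition 3.2** (LOGARITHMIC LOSS) *Every tree has $\Delta(R_j)\lesssim16^{-B}$. Every $d_2$-median $r$ has $\Delta(r)\gtrsim B\,16^{-B}$.*

**Remark 1** (INDEPENDENT TREES) Draw trees independently and uniformly from either forest. There are finitely many rankings, so the strong law of large numbers shows that eventually every median of the sample is a median of the forest. The losses therefore persist for large ensembles of independent randomized trees.

## 4 MATCHING UPPER BOUNDS

The first bound needs neither regularity nor a noise condition.

**Theorem 4.1** (KENDALL MEDIANS) *For every distribution with $\eta(X)<1$ almost surely and every forest, each $d_\tau$-median $r$ satisfies $\Delta(r)\le C\bar\Delta$, where $C$ is an absolute constant. One may take $C=6649$.*

**Theorem 4.2** (SPEARMAN MEDIANS) *For a regular distribution and every forest:*

*(i) each $d_2$-median satisfies $\Delta(r)\lesssim\bar\Delta\log(e/\bar\Delta)$;*

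*(ii) each $d_1$-median satisfies $\Delta(r)\lesssim\bar\Delta^{2/3}$.*

Together with Section 3, these give the main result.

**Theorem 4.3** (EXACT ORDERS) *For every regular distribution, as $\varepsilon\to0$,*
$$\Omega_{d_\tau}(\varepsilon)\asymp\varepsilon,\qquad\Omega_{d_2}(\varepsilon)\asymp\varepsilon\log(1/\varepsilon),\qquad\Omega_{d_1}(\varepsilon)\asymp\varepsilon^{2/3}.$$

The three upper bounds are concave and increasing in $\bar\Delta$. Jensen's inequality therefore transfers them to learned trees.

**Corollary 4.4** (LEARNING RATES) *Suppose that each of $B_n$ random trees has expected error at most $\varepsilon_n\le1$, with arbitrary dependence between trees. Their $d_\tau$-median has expected error at most $C\varepsilon_n$. For a regular distribution, their $d_2$- and $d_1$-medians have expected errors $O(\varepsilon_n\log(e/\varepsilon_n))$ and $O(\varepsilon_n^{2/3})$, uniformly in $B_n$.*

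**Remark 2** (EQUIVALENT DISTANCES) Section 4 of [1] extends its conclusions to distances equivalent to $d_\tau$. Theorem 4.3 marks the limit of this principle: equivalence of distances does not transfer rates uniformly in the number of trees.

## 5 CONCLUDING REMARKS

For regular distributions, Kendall's is the only one of the three medians that preserves the sup-norm rate of every ensemble. Our lower bounds concern the aggregation step, and we do not claim that TREERANK produces the forests of Section 3. The upper bounds concern exact, $\mu$-weighted medians over all rankings of the cells. They do not cover restricted classes, estimated weights or heuristic optimization. We have not tried to optimize the constant in Theorem 4.1.

## APPENDIX A: A DUAL FORM OF THE ROC ERROR

For a bounded function $f$, a test $\phi$ and a level $\theta$, put
$$\Lambda_f(\phi,\theta)=\int(1-\phi)(\theta-f)_++\int\phi\,(f-\theta)_+=\int(\theta-f)_+-\int\phi\,(\theta-f).$$
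Define $D_f(\phi)=\min_\theta\Lambda_f(\phi,\theta)$ and $D_f(r)=\sup_tD_f(\phi_t)$.

Let $m_0(\theta)=\int(1-\phi)\mathbb I\{f\le\theta\}$ and $m_1(\theta)=\int\phi\,\mathbb I\{f>\theta\}$. Then $\Lambda_f(\phi,\theta)=\int_{-\infty}^\theta m_0+\int_\theta^\infty m_1$, and $m_0-m_1=\mu\{f\le\theta\}-\int\phi$. Hence every quantile of $f$ of order $\int\phi$ attains the minimum, and
$$D_f(\phi)=\int_{\mathbb R}\min(m_0,m_1)\,d\theta.\tag{1}$$

Write $\mathrm{gap}(t)$ for the vertical distance from the ROC point of $\phi_t$ to $\mathrm{ROC}^*$, so that $\Delta(r)=\sup_t\mathrm{gap}(t)$.

**Lemma A.1** *For every ranking $r$:*

*(a) $p\,\mathrm{gap}(t)=\inf_{\theta>0}\Lambda_\xi(\phi_t,\theta)/\theta$.*

*(b) For every $\theta$, some top set $S$ has $\Lambda_f(\mathbb I_S,\theta)\le D_f(r)$.*

*(c) For every $\theta>0$, some top set $S$ has $\Lambda_\xi(\mathbb I_S,\theta)\le\theta p\Delta(r)$.*

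*(d) For every $\theta>0$, $D_{\min(\xi,\theta)}(r)\le\theta p\Delta(r)$.*

*Proof.* The cases $t\in\{0,1\}$ are immediate. Otherwise, take a Neyman–Pearson test $\phi^*$ with $\int\phi^*\xi=\int\phi_t\xi$. It equals 1 on $\{\xi<\theta^*\}$ and 0 on $\{\xi>\theta^*\}$, for some $\theta^*>0$. We have
$$\Lambda_\xi(\phi_t,\theta)-\Lambda_\xi(\phi^*,\theta)=\int(\phi^*-\phi_t)(\theta-\xi)=\theta p\,\mathrm{gap}(t).$$
The term $\Lambda_\xi(\phi^*,\theta)$ is nonnegative and vanishes at $\theta^*$. This proves (a).

For (b), take $t=\mu\{f\le\theta\}$. For (c), take $t$ with $\int\phi_t\xi=\int_{\xi\le\theta}\xi$. In each case $\phi_t$ satisfies the required inequality. Since $\Lambda$ is affine in the test, one of the neighbouring top sets does too.

For (d), if $\theta^*\le\theta$, use level $\theta^*$, at which truncating $\xi$ can only decrease $\Lambda$. If $\theta^*>\theta$, use level $\theta$ and the inequality $(\theta-\xi)_+\le(\theta/\theta^*)(\theta^*-\xi)_+$. ∎

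For a regular distribution, write $D=D_u$.

**Lemma A.2** *Let the distribution be regular, and let $b$ be the largest bucket mass of $r$. Then $\mathrm{gap}(t)\asymp D(\phi_t)$, $D(r)\le1/4$, and*
$$b^2/8\le D(r)\le\max_{t\text{ a cut}}D(\phi_t)+b^2/8.\tag{2}$$
*For all real $t$ and all $L>0$,*
$$\mu\{u\le t,\ r\ge t+L\}\le2D(r)/L,\qquad\mu\{r\le t,\ u\ge t+L\}\le2D(r)/L.\tag{3}$$

*Proof.* The function $\xi$ is an increasing bi-Lipschitz function of $u$. The infimum in Lemma A.1(a) may be restricted to the range of $\xi$, which is bounded away from zero. This gives the first claim.

Next, $D(\phi_t)=\Lambda_u(\phi_t,t)=\int\phi_tu-t^2/2\le t-t^2$. Between cuts, $D(\phi_t)$ is a nonnegative parabola with second derivative $-1$, which gives (2).

Finally, $\phi_{t+L}\le1/2$ on the first set in (3), and $\phi_t\ge1/2$ on the second. Use $\Lambda_u(\phi_{t+L},t+L)$ and $\Lambda_u(\phi_t,t)$ respectively. ∎

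Reversing all rankings and replacing $f$ by $-f$, or $u$ by $1-u$, preserves medians and the quantities $D_f(r)$ and $D(r)$. We refer to this as *symmetry*.

## APPENDIX B: TECHNICAL PROOFS

### B.1 Proof of Proposition 3.1

Every cell has $R_j>\sigma$ in at most one tree, and $R_j=\sigma$ in at least two. The convex function
$$w\mapsto\mathbb E(R(x)-w)_++\frac{3w}{2B}$$
therefore has negative left derivative and positive right derivative at $\sigma(x)$, which is its unique minimizer. Every ranking has integral $1/2$, so
$$\tfrac12\mathbb E\,d_1(r,R)+\frac3{4B}=\int\Big(\mathbb E(R-r)_++\frac{3r}{2B}\Big).$$
Thus $\sigma$ is the unique median.

For $t\in[1/2,3/4]$, the test $\phi_t$ of $\sigma$ vanishes on the probes, where $u\le1/10$. Hence $D(\phi_t)\ge B/(4N)$. These values of $t$ cover a range of false positive rates of length $\gtrsim1$. By Lemma A.2, the AUC deficit is $\gtrsim B^{-2}$.

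Now consider a tree. No cell is more than $B$ slots ahead of its true slot. Apart from two probes, no cell is more than $B^2$ slots behind it.

For a top set $S$ of mass $t$, the set $S\setminus\{u<t\}$ therefore has at most $B$ cells, on which $|u-t|\le B/N$. The set $\{u<t\}\setminus S$ has equally many cells, and $|u-t|\le B^2/N$ on all but two of them. By (2),
$$D(R_j)\le\frac{B^2+B^3}{N^2}+\frac2N+\frac1{8N^2}\le\frac4N.\qquad∎$$

### B.2 Proof of Proposition 3.2

Put $\bar R=\mathbb ER$. The following lemma holds for every forest.

**Lemma B.1** *If a bucket of a $d_2$-median has mass $b$, and $\bar R$ has mean $q$ on it, then $|\bar R-q|<b/4$ on that bucket. The intervals $(q-b/4,q+b/4)$ are disjoint and ordered like the buckets.*

*Proof.* A median minimizes $\int(r-\bar R)^2$. Consider two adjacent groups of cells with masses $b',b''$ and means $q',q''$. The cost of placing the first just ahead of the second, minus the cost of tying them, is
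$$b'b''\big[(b'+b'')/4-(q''-q')\big].$$
Merging consecutive buckets cannot help, so the intervals are disjoint and ordered. Splitting one cell off a bucket, in either direction, cannot help either. Its value of $\bar R$ is thus within $b/4$ of the mean on the rest of the bucket, and hence strictly within $b/4$ of $q$. ∎

*The trees.* Given a nontrivial top set $S$ of $R_j$, choose $\theta$ with $z_j\le\theta$ on $S$ and $z_j\ge\theta$ off $S$. Put $w=(\theta-1/2)_+$.

The set $S$ and the unmoved cells outside $S$ contribute at most $N^{-2}$ to $\Lambda_u(\mathbb I_S,\theta)$. The set $E_{k,j}\setminus S$ is empty unless $w\le4B\ell_k$, and on it $\theta-u\le2\ell_k+w$. Summing a geometric series,
$$\Lambda_u(\mathbb I_S,\theta)\le N^{-2}+\sum_k\frac{h^2}{B\ell_k}(2\ell_k+w)\,\mathbb I\{w\le4B\ell_k\}\le N^{-2}+10h^2.$$
By (2), $D(R_j)\le11h^2$.

*The medians.* All values of $z_j$ lie in $[0,1]$, and each tree moves mass at most $h/B$. Hence $|R_j-z_j|\le h/B+1/N$. Let $E=\bigcup_kE_k$, which has mass at most $h$. Averaging over $j$ gives
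$$|\bar R-u|\le h\ \text{ off }E,\qquad\bar R\ge\tfrac12+3h\ \text{ on }E.$$
By Lemma B.1, a bucket of a median has mass $b\le(b/2+2h)+h$. So $b\le6h$, and $\bar R$ varies by less than $3h$ on the bucket.

Let $S$ be the smallest top set of the median containing $\{\bar R<1/2\}$. It misses $E$. It contains $\{\frac12-2h<u<\frac12-h\}$, which is disjoint from $E$ and has mass $h$. For $\theta\le\frac12-2h$, we therefore have $\min(m_0,m_1)(\theta)\ge\mu(E\cap\{u\le\theta\})$. By (1),
$$D(\mathbb I_S)\ge\int_E(\tfrac12-2h-u)\ge\sum_k\frac{h^2}{\ell_k}\Big(2\ell_k-\frac{5h}2\Big)\ge\frac34Bh^2.$$
Lemma A.2 completes the proof. ∎

### B.3 Proof of Theorem 4.1

Let $r$ be a Kendall median, with tests $\phi_t$. For $0\le a\le b\le1$, the measure $\mu_{a,b}=(\phi_b-\phi_a)\mu$ has mass $b-a$. Put
$$G=2\,\mathbb E\min(v_r,v_R)-v_r.$$
Suppose that a ranking $r'$ places a set $A$ strictly ahead of a disjoint set $A'$, and agrees with $r$ on all other pairs. Its cost exceeds that of $r$ by $2\iint_{A\times A'}G$. Consequently
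$$\iint_{A\times A'}G\ge0.\tag{4}$$

In Steps 1–4, $f$ is constant on cells and $\varepsilon>0$ satisfies $\varepsilon\ge\mathbb ED_f(R)$.

**Step 1: every window is nearly sorted.** *For $a\le b\le b'$,*
$$\iint(f(y)-f(x))_+\,\mu_{a,b}(dy)\,\mu_{b,b'}(dx)\le2\varepsilon(b'-a).\tag{5}$$

For a ranking $s$, let $I_s(W)=\iint_{W^2}v_s(x,y)(f(y)-f(x))_+$. Let $W$ be a union of consecutive buckets of $r$, and put $A=W\cap\{f\le\theta\}$. Moving $A$ ahead of $W\setminus A$ and applying (4) gives
$$\iint_{A\times(W\setminus A)}v_r\le2\,\mathbb E\iint_{A\times(W\setminus A)}v_R .$$
Integrating over $\theta$ yields $I_r(W)\le2\mathbb EI_R(W)$.

For $0\le w\le\mu(W)$, choose a test $\psi_w$ of the tree $R$ with $\int_W\psi_w=w$. For $x\in W$, we have $\int_0^{\mu(W)}\psi_w(x)\,dw=\mu(W)-\int_Wv_R(x,\cdot)$. It follows that
$$\iint_{A\times(W\setminus A)}v_R=\int_0^{\mu(W)}\Big(\min\{\mu(A),w\}-\int_A\psi_w\Big)dw.$$
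The integrand equals $\min\{\int_A(1-\psi_w),\int_{W\setminus A}\psi_w\}$, which is at most $\min(m_0,m_1)(\theta)$ for the test $\psi_w$. By (1), $I_R(W)\le\mu(W)D_f(R)$. Thus $I_r(W)\le2\varepsilon\mu(W)$.

Now form $W$ at random, including each bucket independently with probability $\phi_{b'}-\phi_a$. The included buckets are consecutive, and their expected mass is $b'-a$.

The expectation of $I_r(W)$ dominates the left side of (5). For pairs in distinct buckets, this follows from independence. For a bucket with fractions $\lambda,\lambda'$ in the two windows, it follows from $\lambda\lambda'\le(\lambda+\lambda')/2$. This proves (5).

**Step 2: a window acts as a barrier.** *Let each tree $R$ come with a top set $S$.*

*(i) If $a\le t$ and $\mathbb E\mu_{a,b}(S)\le(b-a)/8$ for all $b\in[t,1]$, then $1-\phi_t\le4\mathbb E\,\mathbb I_{S^c}$.*

*(ii) If $t\le b$ and $\mathbb E\mu_{a,b}(S^c)\le(b-a)/8$ for all $a\in[0,t]$, then $\phi_t\le4\mathbb E\,\mathbb I_S$.*

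By symmetry it suffices to prove (i). Fix $x$ with $\phi_t(x)<1$, and let $b>t$ be the right endpoint of its bucket. We claim that $\int G(x,y)\,\mu_{c,1}(dy)\ge0$ for all $c\in[0,1]$.

For a cut $c<b$, move the cell of $x$ into a new bucket at $c$ and apply (4). The cell itself contributes positively, since $G=1/2$ there. For $c\ge b$, the integral is zero. Between cuts it is affine in $c$, so the claim follows.

Put $w=\int v_r(x,y)\,\mu_{a,b}(dy)\ge(b-a)/2$. Because $S$ is a top set of $R$,
$$\min(v_r,v_R)(x,y)\le v_r(x,y)\,\mathbb I_{S^c}(x)+\mathbb I_S(y).$$
The claim with $c=a$ gives
$$w\le2w\,\mathbb E\,\mathbb I_{S^c}(x)+2\mathbb E\mu_{a,b}(S)\le2w\,\mathbb E\,\mathbb I_{S^c}(x)+w/2,$$
which proves (i).

**Step 3: a window controls both tails.** *Let $\ell=b-a>0$, $q=\ell^{-1}\int f\,d\mu_{a,b}$ and $\gamma=40\varepsilon/\ell$. Then*
$$\int(q-\gamma-f)_+\,d\mu_{b,1}\le8\varepsilon,\qquad\int(f-q-\gamma)_+\,d\mu_{0,a}\le8\varepsilon.\tag{6}$$

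We prove the first inequality, the second being symmetric. By (5) and Jensen's inequality,
$$\int(q-f)_+\,d\mu_{b,b'}\le2\varepsilon(b'-a)/\ell.$$
So positions between $b$ and $\min(b+\ell,1)$ contribute at most $4\varepsilon$.

Suppose $b+\ell<1$, and put $\theta=q-\gamma$. For each tree choose $S$ by Lemma A.1(b). Since $\gamma\mathbb I_S\le(q-f)_++\mathbb I_S(f-\theta)_+$, every $b'\ge b+\ell$ satisfies
$$\gamma\,\mathbb E\mu_{b,b'}(S)\le2\varepsilon(b'-a)/\ell+\varepsilon\le5\varepsilon(b'-b)/\ell=\gamma(b'-b)/8.$$
Step 2(i) now gives $\int(\theta-f)_+\,d\mu_{b+\ell,1}\le4\mathbb E\int_{S^c}(\theta-f)_+\le4\varepsilon$.

**Step 4: $D_f(r)\le368\varepsilon$.** Fix $t$, and let $m_0,m_1$ refer to $\phi_t$. Let $2\ell$ be the maximum of $\min(m_0,m_1)$, attained at $\theta_0$. We may assume $\ell>0$. Note that $2\ell\le\min(t,1-t)$.

Let $q_-$ and $q_+$ be the means of $f$ on the windows $[t-\ell,t]$ and $[t,t+\ell]$, and put $\gamma=40\varepsilon/\ell$. By (6),
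$$\int_{-\infty}^{q_--\gamma}m_0\le8\varepsilon,\qquad\int_{q_++\gamma}^\infty m_1\le8\varepsilon.$$
Moreover, $\mu_{t+\ell,1}\{f\le\theta_0\}\ge\ell$ and $\mu_{0,t-\ell}\{f>\theta_0\}\ge\ell$. Applying (6) again,
$$q_+-\gamma-\theta_0\le8\varepsilon/\ell,\qquad\theta_0-q_--\gamma\le8\varepsilon/\ell.$$
The remaining levels, between $q_--\gamma$ and $q_++\gamma$, thus have total length at most $176\varepsilon/\ell$. By (1), $D_f(\phi_t)\le16\varepsilon+352\varepsilon$.

**Step 5: the ROC error.** First suppose that $\xi$ is constant on cells. Let $\varepsilon>p\bar\Delta$ and $\ell=5904\varepsilon$, and fix $t$. If $t+\ell\ge1$, then $p\,\mathrm{gap}(t)\le1-t\le\ell$.

Otherwise, let $\theta>0$ be a quantile of $\xi$ of order $t+\ell$, and put $f=\min(\xi,2\theta)$. Then $\theta$ is also such a quantile of $f$. Lemma A.1(d) and Step 4 give
$$\Lambda_f(\phi_{t+\ell},\theta)\le736\,\theta\varepsilon.$$

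For each tree, choose $S$ by Lemma A.1(c) at level $2\theta$. Integrate the inequality
$$\theta\,\mathbb I_{S^c}\le(f-\theta)_++\mathbb I_{S^c}(2\theta-\xi)_+$$
against $\mu_{0,t+\ell}$. This gives $\mathbb E\mu_{0,t+\ell}(S^c)\le738\varepsilon=\ell/8$. Step 2(ii), with $b=t+\ell$, yields $\int\phi_t(\xi-2\theta)_+\le8\theta\varepsilon$. Therefore
$$\Lambda_\xi(\phi_t,\theta)\le\Lambda_f(\phi_t,\theta)+8\theta\varepsilon\le\Lambda_f(\phi_{t+\ell},\theta)+\theta\ell+8\theta\varepsilon\le6648\,\theta\varepsilon.$$
Lemma A.1(a) gives $\Delta(r)\le6648\bar\Delta$.

In general, replace $\eta$ by its average on each cell. This changes neither the medians nor the ROC curves of rankings of $\mathcal P$. The new optimal curve lies below $\mathrm{ROC}^*$ and above the curve of every tree. So the errors of the trees do not increase, and the two optimal curves are within $\bar\Delta$ of each other. Hence $\Delta(r)\le6649\bar\Delta$. ∎

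### B.4 Proof of Theorem 4.2(i)

Put $\varepsilon=\mathbb ED(R)\asymp\bar\Delta$ and $h=\sqrt\varepsilon$. Where $\bar R\ge\theta$, we have $\theta-u\le2\mathbb E(R-(u+\theta)/2)_+$. Using (3),
$$\begin{aligned}\int_{\bar R\ge\theta}(\theta-u)_+&\le h^2+2\int_0^1\mathbb E\mu\{u\le\min(\theta-h,2w-\theta),\ R\ge w\}\,dw\\&\le h^2+\int_0^1\frac{4\varepsilon\,dw}{h/2+|w-\theta+h/2|}\le\omega,\end{aligned}$$
where $\omega=\varepsilon+8\varepsilon\log(1+\varepsilon^{-1/2})$. By symmetry, $\int_{\bar R\le\theta}(u-\theta)_+\le\omega$.

By Lemma B.1, each top set of a median is a sublevel set of $\bar R$. Thus $D(\phi_t)\le2\omega$ at every cut.

Let $W$ be a bucket of mass $b$ on which $\bar R$ has mean $q$. Uniformity of $u$, Lemma B.1 and the two estimates above give
$$b^2/16\le\int_W\operatorname{dist}\big(u,[q-b/4,q+b/4]\big)\le2\omega.$$
By (2), $D(r)\le6\omega$. ∎

### B.5 Proof of Theorem 4.2(ii)

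Let $r$ be a footrule median and $\varepsilon=\mathbb ED(R)\le1/4$. Choose a tree $g$ with $D(g)\le\varepsilon$. By (2), its buckets, and hence all cells, have mass at most $\beta=\sqrt{8\varepsilon}\le(16\varepsilon)^{1/3}$.

Splitting according to whether $u\le t+L/2$ and applying (3), we obtain
$$\mathbb E\mu\{g\le t,\ R\ge t+L\}\le8\varepsilon/L,\qquad\mathbb E\int(R-g-L)_+\le8\varepsilon/L.\tag{7}$$
The second inequality is the integral of the first over $t\in[0,1]$. Both also hold with $g$ and $R$ exchanged.

All rankings have the same integral, so optimality of $r$ means that, for every ranking $r'$,
$$\mathbb E\int\big[(R-r')_+-(R-r)_+\big]\ge0.\tag{8}$$

**Step 1: an exchange inequality.** Partition the cells into three sets $P,Q,O$. Let $r'$ sort the cells by a key $z$, with equal keys tied, where $z\le r$ on $P$, $z\ge r$ on $Q$, and $z=r$ on $O$. Define the nonnegative quantities
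$$\pi(y)=\int_P(v_{r'}-v_r)(y,\cdot)\quad(y\notin P),\qquad\kappa(y)=\int_Q(v_r-v_{r'})(y,\cdot)\quad(y\in O).$$
Then $r'-r=\pi-\kappa$ on $O$. Since $v_{r'}-v_r$ is antisymmetric, $\int_Q(r'-r)=\int_O\kappa+\int_Q\pi$.

The integrand in (8) is at most $(R-r')_+$ on $P$, at most $(r'-R)_+-(r'-r)$ on $Q$, and at most $(\kappa-\pi)_+$ on $O$. Summing these bounds,
$$\int_O\min(\pi,\kappa)+\int_Q\pi\le\mathbb E\int_P(R-r')_++\mathbb E\int_Q(r'-R)_+.\tag{9}$$

**Step 2: every bucket of $r$ has mass at most $h_0=46(16\varepsilon)^{1/3}$.** Let a bucket occupy $[c,c']$, with $c'-c=46a$. We may assume $a\ge\beta$.

Each of the disjoint sets $\{g\le c+2a,\ r>c\}$ and $\{g\ge c'-2a,\ r<c'\}$ has mass at least $2a-\beta\ge a$. Choose unions of cells $P$ and $Q$ in them, respectively, with masses in $[a,2a]$. Give $P$ the key $c$ and $Q$ the key $c'$.

On the rest of the bucket, $\pi,\kappa\ge a/2$. So the left side of (9) is at least $21a^2$.

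On $P$ we have $r'\ge c-2a\ge g-4a$, and therefore $(R-r')_+\le5a+(R-g-a)_+$. The symmetric bound holds on $Q$. By (7), the right side of (9) is at most $20a^2+16\varepsilon/a$. Hence $a^3\le16\varepsilon$.

**Step 3: little mass travels far.** *Let $t$ be a cut of $r$, and put $P_L=\{g\le t-L,\ r>t\}$. If $L\le1$ and $h_0\le h\le L/128$, then*
$$\mu(P_L)\lesssim\frac{\varepsilon}{hL}+\sqrt{\frac{\varepsilon h\log(2/L)}L}.\tag{10}$$

Assume that $P_L$ is nonempty, so that $t>L$. Choose a union of cells $P\subset P_L$ whose mass $\delta$ satisfies $\min\{\mu(P_L),h/2\}\le\delta\le h$.

Let $n=\lfloor L/(8h)\rfloor\ge16$. By Step 2, there are cuts
$$t-L/4\le c_0<c_1<\dots<c_n=t$$
with consecutive gaps in $[h,2h]$. For $1\le k\le n$, put
$$U_k=\{r<c_{k-1},\ g>c_k+2h\}.$$
Call $k$ *covered* if $\mu(U_k)\ge\delta/2$.

*Case 1: at least $n/2$ indices are covered.* For each covered $k$, choose a union of cells $Q_k\subset U_k$ with mass in $[\delta/2,h]$. Their union $Q$ has mass at most $L/8$ and is disjoint from $P$. Give $P$ the key $c_0$, and give $x\in Q$ the key $\max\{c_k:x\in Q_k\}$.

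On $P$, we have $r'\ge c_0-L/8\ge g+L/2$. On $Q$, we have $r'\le z+\delta\le g-h$.

If $k$ is covered and $c_{k-1}<r(y)<c_k$, then $\pi(y)=\delta$. If also $y\in O$, then $\kappa(y)\ge\delta/2$. So (9) and (7) give
$$nh\delta/4\le16\varepsilon/L+8\varepsilon/h,\qquad\text{whence}\quad\delta\le40\varepsilon/(nh^2).\tag{11}$$

*Case 2: fewer than $n/2$ indices are covered, and $\delta\ge40\varepsilon/h$.* At least $n/4$ indices $k\in\{5,\dots,n\}$ have $k-4$ uncovered. Fix one. Let $\chi$ be the projection of $\mathbb R$ onto $[c_{k-1},c_k]$, let $\ell=c_k-c_{k-1}$, and put $Z=\chi(R)-\chi(r)$.

The kinks of $\chi$ are cuts of $r$, so $\int\chi(r)=\int_0^1\chi(w)\,dw$. Also,
$$\chi(w)=c_{k-1}+(w-c_{k-1})_+-(w-c_k)_+.$$
For either positive part, the midpoint rule on the buckets of $R$ errs on at most one bucket. If that bucket has mass $b$, the rule underestimates the integral by an amount between $0$ and $b^2/8\le D(R)$. Hence $\mathbb E\int Z\ge-\varepsilon$.

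On $P$, we have $Z\le-\ell\,\mathbb I\{R\le c_0\}$. By (7), $\mathbb E\mu(P\cap\{R>c_0\})\le\varepsilon/h$. Consequently
$$\mathbb E\int Z_+\ge\ell(\delta-2\varepsilon/h).$$

The inequality $Z>0$ requires $r<c_k$ and $R>c_{k-1}$. If in addition $r<c_{k-5}$, then the point lies in $U_{k-4}$ or satisfies $g\le c_{k-1}-h$. By (7), such points have expected mass at most $\delta/2+8\varepsilon/h$. Since $Z\le\ell$,
$$\mathbb E\int_{c_{k-5}<r<c_k}Z_+\ge\ell(\delta/2-10\varepsilon/h)\ge\ell\delta/4.$$
As $\delta\le\ell$, we have $Z_+\le(\ell/\delta)\min\{(R-r)_+,\delta\}$. Sum over the chosen indices $k$. Each point is counted at most five times, so
$$\mathbb E\int_{c_0<r<t}\min\{(R-r)_+,\delta\}\ge n\delta^2/80.$$

Now move only $P$, giving it the key $c_0$. Then $r'=r+\delta$ on $\{c_0<r<t\}$, $r'\ge r$ off $P$, and $r'\ge c_0$ on $P$. By (8) and (7),
$$\frac{n\delta^2}{80}\le\mathbb E\int_P(R-c_0)_+\le\int_{t-L/4}^1\frac{8\varepsilon\,dw}{w-t+L}\le8\varepsilon\log(2/L).\tag{12}$$

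We have shown that (11) holds, or (12) holds, or $\delta<40\varepsilon/h$. Note that (12) implies $\delta^2\le80\varepsilon/L\le\varepsilon/h$. Since $h^3>10^6\varepsilon$, each alternative forces $\delta<h/2$, and hence $\delta=\mu(P_L)$. Using $n\ge L/(16h)$ gives (10).

**Step 4: integration over scales.** Let $t$ be a cut and $L_0=128h_0$. Treating the points with $t-u\le4L_0$ separately,
$$\int_{r>t}(t-u)_+\le16L_0^2+4\int_{L_0}^1\mu\{u\le t-2L,\ r>t\}\,dL,$$
where the last integral is absent if $L_0>1$. By (3), its integrand is at most $\mu(P_L)+2\varepsilon/L$.

Apply (10) with $h=\min\{L/128,\ h_0/\sqrt L\}$. The right side is then
$$\lesssim h_0^2+\int_{L_0}^1\Big(\frac\varepsilon{L^2}+\frac{\varepsilon}{h_0\sqrt L}+\frac{\sqrt{\varepsilon h_0\log(2/L)}}{L^{3/4}}\Big)dL\lesssim\varepsilon^{2/3}.$$
By symmetry, the same bound holds for $\int_{r<t}(u-t)_+$. Thus $D(\phi_t)\lesssim\varepsilon^{2/3}$ at every cut. Step 2 and (2) give $D(r)\lesssim\varepsilon^{2/3}$. ∎

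### B.6 Proof of Theorem 4.3

The upper bounds are Theorems 4.1 and 4.2.

For the lower bounds on $\Omega_{d_1}$ and $\Omega_{d_2}$, use Propositions 3.1 and 3.2, with the least $B$ for which the stated bound on the trees is at most $\varepsilon$. This gives $B^{-3}\asymp\varepsilon$ and $16^{-B}\asymp\varepsilon$, respectively.

For $\Omega_{d_\tau}$, take a single tree that lists the $N$ cells of Section 3 in their true order. It is its own median and has $D=1/(8N^2)$. Choose the least $N$ for which its error is at most $\varepsilon$. ∎

## REFERENCES

[1] S. Clémençon, "Ranking Forests," preprint hal-00452577, 2010.

[2] S. Clémençon, M. Depecker, and N. Vayatis, "Ranking Forests," *J. Mach. Learn. Res.*, vol. 14, pp. 39–73, 2013.

[3] S. Clémençon and N. Vayatis, "Tree-based ranking methods," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, pp. 4316–4336, 2009.

[4] J. Cheshire and S. Clémençon, "Active bipartite ranking with smooth posterior distributions," arXiv:2602.24263, 2026.

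[5] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin, "Robust reductions from ranking to classification," *Machine Learning*, vol. 72, pp. 139–153, 2008.

[6] N. Ailon and M. Mohri, "An efficient reduction of ranking to classification," in *Proc. COLT*, 2008.

[7] P. Diaconis and R. L. Graham, "Spearman's footrule as a measure of disarray," *J. R. Stat. Soc. B*, vol. 39, pp. 262–268, 1977.

[8] R. Fagin, R. Kumar, M. Mahdian, D. Sivakumar, and E. Vee, "Comparing partial rankings," *SIAM J. Discrete Math.*, vol. 20, no. 3, pp. 628–648, 2006.

[9] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar, "Rank aggregation methods for the Web," in *Proc. WWW*, 2001, pp. 613–622.

[10] D. Coppersmith, L. Fleischer, and A. Rudra, "Ordering by weighted number of wins gives a good ranking for weighted tournaments," in *Proc. SODA*, 2006.

[11] C. Kenyon-Mathieu and W. Schudy, "How to rank with few errors," in *Proc. STOC*, 2007.

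[12] S. Clémençon, A. Korba, and E. Sibony, "Ranking median regression: learning to order through local consensus," arXiv:1711.00070, 2017.
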